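# The Value of Pre-training for Every Online Learner of a Single-Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known separations between pre-trained and randomly initialized single-index models compare two runs of the same algorithm. We prove unconditional separations against every one-pass learner of a given size, whatever its architecture, loss, optimizer or running time. Suppose the activation has exponent $k\ge3$, the noise level is $\sigma$, and pre-training gives correlation $\eta$ with the target. The sample complexity is then
$$\sigma^2d^{1+o(1)}\min(\eta^{-2},\sqrt d)^{k-2}.$$
At constant noise this holds for learners with $d^{1+o(1)}$ bits. Under heavy noise it holds up to $\max(\eta^2d^2,d^{3/2})$ bits. When the concept keeps shifting, the benefit of pre-training becomes exponential. This holds against learners with almost $d^{2-1/k}$ bits at constant noise and almost $d^{k-1}$ bits under heavy noise. Under heavy noise we also find the exact exponent of the time needed from scratch.

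## 1 Introduction

A network that starts from pre-trained weights usually needs fewer labels than one that starts at random. This could have two explanations. Pre-training might repair a weakness of the optimizer, in which case a better loss or a larger model would do as well. Or it might supply something that no learner of reasonable size can extract from the labels.

Jones-McCormick, Jagannath and Sen [1] quantified the gain for spherical stochastic gradient descent (SGD) on a single neuron. With information exponent $k$, an initial correlation $d^{-\zeta}$ lowers its sample requirement from about $d^{k-1}$ to about $d^{1+2\zeta(k-2)}$. They also found a spiked model in which random initialization is trapped and pre-training gives an exponential gain.

Those results do not decide between the two explanations. For polynomial activations at constant noise, transforming the labels already gives linear sample complexity without pre-training [4].

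We prove that the second explanation is correct for broad classes of single-index models. Our only restrictions on the learner are that it reads the data once and holds $S$ bits. We establish three facts.

1. The exponent $1+2\zeta(k-2)$ is optimal for $\zeta\le1/4$. Correlations below $d^{-1/4}$ do not change the optimal exponent.
2. Under heavy noise, this law is unaffected by model size over a polynomial range of sizes.
3. Under repeated concept shift, one pre-trained neuron follows the target for exponentially long. Much larger learners that start from scratch need exponentially many samples to find it once.

## 2 Related Work

### 2.1 Theory of Pre-training and Transfer

The closest work is [1], which builds on [2] and [3]. Later single-index studies treat LoRA fine-tuning [5] and weak-to-strong generalization [6], again for particular training dynamics. Side information for tensor PCA was studied through message passing in [7].

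Without pre-training, the threshold $d^{k/2}$ is supported by statistical-query and low-degree lower bounds [4]. It is attained by partial traces and by smoothing [4, 8, 9]. Our upper bounds use these known algorithms. The lower bounds are the contribution of this paper.

### 2.2 Sample Complexity under Memory Constraints

Raz [10] and Garg, Raz and Tal [11] proved exponential lower bounds for problems such as parity. A fixed single-index task has no such bound, since it can be learned from polynomially many samples in small memory.

Dudeja and Hsu [12] treat tensor PCA, and also non-Gaussian component analysis and binary generalized linear models at polynomially small signal strength. For one pass, they show that the effective sample size must be at least about $d^{\lceil(k+1)/2\rceil}/S$. This reaches $d^{k/2}$ only for even $k$ and nearly linear memory. In the analogous regime we obtain $d^{k/2}$ for every $k\ge3$ and every $S\le d^{3/2}$. Their bound also covers several passes, which ours do not. Further one-pass tradeoffs for non-Gaussian component analysis appear in [13].

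We borrow several ideas:

- stopping at the first atypical event [10, 11];
- charging a memory state for what it retains about each sample [14];
- linearizing a weak likelihood and bounding quantized averages [12, 15];
- probing a posterior through a Gaussian channel [16];
- iterating Sobolev inequalities for polynomials [17].

## 3 Pre-training under Repeated Concept Shift

### 3.1 Problem Set Up and Notation

Let $v^{(0)}$ be uniform on $\mathbb S^{d-1}$. For $j\ge1$, draw $v^{(j)}$ uniformly among unit vectors satisfying $v^{(j)}\cdot v^{(j-1)}=\eta$. We take $\eta\le1/2$ and $\eta\asymp d^{-\zeta}$ for a fixed $\zeta\ge0$.

Each task $j\ge1$ supplies $n$ samples. Put $v_t=v^{(\lceil t/n\rceil)}$. Sample $t$ is $Z_t=(a_t,y_t)$, where
$$a_t\sim N(0,I_d),\qquad y_t=f(a_t\cdot v_t)+\sigma\xi_t,\qquad \xi_t\sim N(0,1).$$
All features and noises are independent. The first task alone is the transfer problem of [1].

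**Definition.** A *learner with memory $S$* has states $M_t\in\{0,1\}^S$ and updates $M_t=\Psi_t(M_{t-1},Z_t)$. After task $j$ it reports a unit vector $\hat v^{(j)}$ computed from $M_{jn}$. Its maps are arbitrary measurable functions, which may depend on the model parameters and on an independent random seed.

The learner is *pre-trained* if its maps and initial state may also depend on $v^{(0)}$. Otherwise it starts *from scratch*. It *solves* task $j$ if $|\hat v^{(j)}\cdot v^{(j)}|\ge0.99$.

Weights, optimizer state and replay buffers all count toward $S$. We assume that $S\ge d$ and that $S,n,\sigma$ are at most polynomial in $d$.

Let $h_j$ be the orthonormal Hermite polynomials and let $z\sim N(0,1)$. Fix $k\ge3$. We consider two regimes.

**Assumption H (heavy noise).** We have $|f(z)|\le C(1+|z|)^{p_f}$ for some $p_f$. The *information exponent* $\min\{j\ge1:\mathbb E f(z)h_j(z)\ne0\}$ equals $k$. The noise satisfies $\sigma\ge S\,d^{\max(2k,\,p_f+1)}$.

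**Assumption C (constant noise).** The noise level $\sigma>0$ is fixed, $f$ is $C^2$, and $f,f',f''$ are bounded. The *generative exponent* $\min\{j\ge1:\mathbb E[h_j(z)\mid y]\not\equiv0\}$ equals $k$.

Set $\rho=\eta^2$ for pre-trained learners and $\rho=0$ for learners starting from scratch. Define
$$N=\frac n{\sigma^2},\qquad q_0=\max(\rho,d^{-1/2}),\qquad N^*=d\,q_0^{-(k-2)}.$$

Throughout, $\epsilon>0$ is fixed and $d$ is large. Constants $c,C>0$ may depend on $f$, $\epsilon$ and the other fixed parameters, but not on $d$ or the learner.

### 3.2 Main Results

We first record what is achievable.

**Theorem 1.** *Suppose Assumption H or C holds and $N\ge d^\epsilon N^*$. Some learner with memory $O(d\log d)$ solves the first task with probability $1-o(1)$. In the pre-trained case with $\eta\ge d^{-1/4}$, it solves all of the first $\exp(d^c)$ tasks with probability at least $1-\exp(-d^c)$.*

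Our first lower bound matches this threshold for learners that are polynomially larger.

**Theorem 2.** *Suppose Assumption H holds and $N\ge1$. In the pre-trained case, suppose also that $\zeta>0$. Assume one of the following:*

*(a) $S\le d^2q_0$ and $N\le d^{-\epsilon}N^*$;*

*(b) $N\le d^{-\epsilon}N^*/(q_0\sqrt S)$.*

*Then every learner with memory $S$ satisfies, with probability at least $1-\exp(-cdq_0)$,*
$$(\hat v^{(j)}\cdot v^{(j)})^2\le Cq_0\qquad\text{for all }j\le\exp(cdq_0).$$

We can also determine how long learning from scratch takes below the threshold.

**Theorem 3.** *Suppose Assumption H holds and $N\asymp d^\alpha$ with $1<\alpha<k/2$. Put*
$$\beta=1-\frac{\alpha-1}{k-2}.$$
*With probability $1-o(1)$, any given learner starting from scratch with $S\le d^{1+\beta-\epsilon}$ solves none of the first $\exp(d^{\beta-\epsilon})$ tasks. Some learner starting from scratch with memory $O(d\log d)$ solves one of the first $\exp(d^{\beta+\epsilon})$ tasks with probability $1-o(1)$.*

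At constant noise, a single stored sample carries a constant amount of information about the target. This calls for a different argument.

**Theorem 4.** *Suppose Assumption C holds and $n\ge d$. Put $W=S/d$, and assume*
$$n\le d^{-\epsilon}N^*\cdot\begin{cases}W^{-(k-2)}&\text{if pre-trained},\\[2pt] W^{-k(k-2)/(2k-2)}&\text{from scratch}.\end{cases}$$
*Then every learner with memory $S$ satisfies, with probability at least $1-\exp(-d^c)$,*
$$(\hat v^{(j)}\cdot v^{(j)})^2\le d^\epsilon q_0\qquad\text{for all }j\le\exp(d^c).$$

Substituting into Theorems 1, 2(b) and 4 gives the following separation.

**Corollary.** *Let $\eta>0$ be constant and $N\asymp d^{1+\epsilon}$. With probability $1-o(1)$, a pre-trained learner with memory $O(d\log d)$ solves all of the first $\exp(d^c)$ tasks. Any given learner starting from scratch solves none of them, provided $S\le d^{k-1-5\epsilon}$ under Assumption H, or $S\le d^{2-1/k-3\epsilon}$ under Assumption C.*

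### 3.3 Discussion

Take $0<\zeta<1/4$. Suppose $S\le d^{3/2}$ under Assumption H, or $S=d^{1+o(1)}$ under Assumption C. Up to factors $d^{o(1)}$, there are three phases.

| Effective samples per task | Pre-trained | From scratch |
|---|---|---|
| $N<d^{1+2\zeta(k-2)}$ | Loses the target | Fails |
| $d^{1+2\zeta(k-2)}<N<d^{k/2}$ | Follows the target | Needs exponentially many samples |
| $N>d^{k/2}$ | Succeeds | Succeeds |

In the middle phase, the pre-training vector loses its correlation with the target after $O(\log d)$ tasks. Its benefit persists for exponentially many. The middle phase disappears at $\zeta=1/4$.

The upper boundary is abrupt. As $\alpha\uparrow k/2$, the waiting time in Theorem 3 remains at least $\exp(\sqrt d)$. Above that boundary, one task suffices.

Some restriction on memory is necessary. At constant noise, exhaustive search needs only $O(d)$ samples [4], and these fit in about $d^2$ bits. The range in the Corollary approaches this limit as $k$ grows.

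### 3.4 Meeting Assumptions

Assumption H covers every Hermite activation of degree at least three, once the noise is a sufficiently large power of $d$. Smooth bounded activations of every generative exponent, with Gaussian label noise, are constructed in [4].

Our lower bounds give the pre-trained learner $v^{(0)}$ exactly. They therefore apply to any pre-training data that depend on the tasks only through $v^{(0)}$. This includes a labeled source task, or an unlabeled corpus with covariance $I+\lambda v^{(0)}v^{(0)\top}$.

## 4 Examples

**The third Hermite polynomial.** Let $f(z)=z^3-3z$, with heavy noise. For pre-trained learners with $Cd\log d\le S\le d^{3/2}$, the threshold is $N^*\asymp\min(d^{1+2\zeta},d^{3/2})$.

Now take $\eta=0.45$ and $N\asymp d^{5/4}$. One pre-trained neuron follows the target. From scratch, the optimal waiting time is $\exp(d^{3/4+o(1)})$ tasks, even with $d^{1.74}$ bits.

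**A bounded activation.** The function $f(z)=z^2e^{-z^2}$ has generative exponent four [4]. Gaussian noise preserves this exponent, because Gaussian convolution is injective. Take $\sigma=1$, $\eta=0.45$ and $n\asymp d^{1.1}$. One pre-trained neuron follows the target, while every learner starting from scratch with $d^{1.6}$ bits needs $\exp(d^c)$ samples.

## 5 Proof Ideas

### 5.1 Theorems 2 and 3

Cut the stream into blocks and record the state after each block. A record carrying $dq$ nats about the target determines it to squared correlation at most about $q$.

A learner with that much knowledge can retain the part of the signal that is linear in the remaining error. Higher-order parts have too many coordinates. For $S\le d^2q$, it therefore gains about $q^{k-1}$ nats per effective sample.

Concept shift means that only the recent part of the record needs to be counted. The estimate sustains itself whenever $Nq^{k-1}\ll dq$, and fails at a given time with probability $e^{-cdq}$.

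### 5.2 Theorem 4

At constant noise, the record of states can contain enough raw samples to identify the target. We must use the fact that the learner overwrites them.

Lemma 5 bounds the information gained over an interval using posteriors given just two states. It holds after conditioning on an arbitrary event, and charges for that conditioning only once.

Lemmas 6 and 7 go in the other direction. If no earlier interval gained much information, these posteriors are spread out. Together, the two directions show that a first large gain is exponentially unlikely.

## 6 Conclusion

For the models studied here, pre-training has a benefit that no change of architecture, loss or optimizer can reproduce within the stated memory bounds. On one task it changes the sample exponent exactly when $\zeta<1/4$. Under repeated shift its benefit is exponential.

Our bounds determine exponents, not constants. Theorem 4 is known to be sharp only for nearly linear memory. We do not determine the optimal tradeoff for $S>d^2q_0$ under heavy noise, nor do we treat multiple passes.

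## A Proofs of Main Results

The standard inequalities (G1)–(G5) are stated in Appendix B. Tensor norms are Frobenius norms. For a probability measure $\mu$ on the sphere, write $\mu^{(j)}=\int v^{\otimes j}d\mu$.

### A.1 Preliminaries

For the lower bounds, condition on the seed and, in the pre-trained case, on $v^{(0)}$. The learner is then deterministic. Write $V=(v_t)_{t\ge1}$, and let $P$ denote the law of the process.

Put $K=1$ in the pre-trained case and $K=\lceil\log_2d\rceil$ from scratch. Set $\tau=Kn$. For a time $u$ in task $j$, let $r(u)=(j-K)_+n$, so that $0<u-r(u)\le\tau$. Let $\mathcal F_u$ be generated by $(v_t,Z_t)_{1\le t\le r(u)}$.

Conditionally on $\mathcal F_u$, we have
$$v_u=mw+\sqrt{1-m^2}\,\xi,\qquad \|m\|_{L^p}^2\le C(\rho+p/d)\quad(p\ge2).\tag{1}$$
Here $w$ is a fixed unit vector, and $\xi$ is uniform on the unit sphere of $w^\perp$ and independent of $m$.

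To see this, first consider learning from scratch with $j\le K$. Then $v_u$ is uniform. In all other cases take $w=v^{(j-K)}$, and use rotational invariance about $w$. Each shift multiplies the correlation with $w$ by $\eta$ and adds a term of $L^p$ norm at most $C\sqrt{p/d}$. Hence $\|m\|_{L^p}\le\eta^K+2C\sqrt{p/d}$, proving (1).

Define
$$\Gamma_j(q,R)=\sum_{l=0}^jq^{j-l}\min(1,R/d^l).$$

**Lemma 1.** *Let $v$ satisfy (1). Let $A$ be a linear map from $(\mathbb R^d)^{\otimes j}$ to a Hilbert space, with $\|A\|_{\rm op}\le1$ and $\|A\|_{\rm HS}^2\le R$. For $q\ge q_0$ and $2\le p\le13dq$,*
$$\big\||Av^{\otimes j}|\big\|_{L^p}^2\le C_j\Gamma_j(q,R).$$
*In particular, $\|\langle T,v^{\otimes j}\rangle\|_{L^p}^2\le C_jq^j$ whenever $\|T\|\le1$.*

*Proof.* We may assume that $A$ is symmetric. For a standard Gaussian vector $g$, let $F_i(g)$ be the operator norm of
$$T\longmapsto A(g^{\otimes(j-i)}\otimes T),\qquad T\in(\mathbb R^d)^{\otimes i}.$$
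Then $|\nabla F_i|\le jF_{i+1}$, and $F_j$ is constant. Iterating (G1) gives
$$\|F_0\|_{L^p}\le C\sum_{i=0}^jp^{i/2}\|F_i\|_{L^2}.$$

Expand $g^{\otimes(j-i)}$ into symmetrized terms $I^{\otimes r}\otimes H_l(g)$ with $2r+l=j-i$. Contracting $A$ with $I^{\otimes r}$ multiplies each of its two norms by at most $d^{r/2}$.

The corresponding term of $F_i$ has second moment at most $Cd^r\min(d^l,R)$. The first bound uses the operator norm and $\mathbb E\|H_l(g)\|^2\le Cd^l$. The second uses the Hilbert–Schmidt norm and Hermite orthogonality. Therefore
$$d^{-j}\|F_0\|_{L^p}^2\le C\sum_{i+2r+l=j}(p/d)^id^{-r}\min(1,R/d^l)\le C\Gamma_j(q,R).$$

The length and direction of $g$ are independent, so this proves the lemma for a uniform unit vector. It applies equally in $w^\perp$. Finally, expand $v^{\otimes j}$ using (1), and use $\|m^i\|_{L^p}^2\le Cq^i$ and $q^i\Gamma_{j-i}\le\Gamma_j$. ∎

In each regime we will choose a reference law $Q$ for one sample. Let $L_v$ be the density, relative to $Q$, of a sample with target $v$. For $r\le t$, define
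$$\Lambda_{r,t}=\frac{P(M_t\mid M_r,V)}{Q(M_t\mid M_r)}.$$
The numerator is the probability of the realized transition. The denominator is its probability when the learner receives independent samples from $Q$.

We will use the following change of measure. Condition on $\mathcal F_u$ and take times $r(u)=t_0<\dots<t_m$. Let $P^0$ be the law in which all samples after $r(u)$ come from $Q$. By the Markov property, the laws of $(V,M_{t_1},\dots,M_{t_m})$ satisfy
$$\frac{dP}{dP^0}=\prod_{i=1}^m\Lambda_{t_{i-1},t_i}.\tag{2}$$
Under $P^0$, these states are independent of $V$, and (1) still holds.

### A.2 Proof of Theorem 2 and the Lower Bound in Theorem 3

Subtract $\mathbb Ef(z)$ from the labels and divide by $\sigma$. Thus $y=\lambda f(a\cdot v)+\xi$, where $\lambda=1/\sigma$ and $f=\sum_{j\ge k}c_jh_j$.

We generate the labels with $\bar f=f\mathbf 1\{|f|\le\sigma\}$ instead. Assumption H gives $\bar f=f$ on $[-d,d]$. Each sample is therefore changed with probability at most $2e^{-d^2/2}$, which is negligible below.

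Take $Q=N(0,I_{d+1})$, so that $L_v=\exp(\lambda\bar fy-\lambda^2\bar f^2/2)$. We have
$$\mathbb E_Q(L_v-1-\lambda\bar fy)^2=\mathbb E\big[e^{\lambda^2\bar f^2}-1-\lambda^2\bar f^2\big]\le C\lambda^4.$$
Also $\|f-\bar f\|_{L^2}\le C\lambda$. Hence
$$\|L_v-1-\lambda yf(a\cdot v)\|_{L^2(Q)}\le C\lambda^2.\tag{3}$$

Divide each task into blocks with lengths between $S^2d^{2k}$ and $2S^2d^{2k}$. This is possible because $n\ge\sigma^2$.

Consider a block of length $b$, with a fixed entering state and exit state $M'$. Put $N'=\lambda^2b\le d^{-k}$. The likelihood ratio of its transition is $\Lambda(v)=\mathbb E_Q[\prod_iL_v(Z_i)\mid M']$. Define
$$\chi(v)=\mathbb E_Q(\Lambda(v)-1)^2.$$

**Lemma 2.** *Fix $\delta>0$. Let $q_0\le q\le d^{-\delta}$ and $\Gamma=\Gamma_k(q,S)$. There is a constant $C_0$ such that, for every block, every entering state and every law $\mu$ satisfying (1),*
$$\mu\{v:\chi(v)>C_0N'\Gamma\}<e^{-dq}.$$

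*Proof.* Let $\nu=\mu(\cdot\mid B)$ for any $B$ with $\mu(B)\ge e^{-dq}$. It suffices to prove $\int\chi\,d\nu\le C_0N'\Gamma$. By Hölder's inequality with $p=dq$, the bounds of Lemma 1 hold in $L^2(\nu)$, up to a factor $e^2$.

*Linearization.* Define random elements of $L^2(\nu)$ by
$$G_i(v)=y_if(a_i\cdot v),\qquad X=b^{-1/2}\sum_iG_i.$$
By (3) and independence, $\prod_iL_v(Z_i)-1-\sqrt{N'}X(v)$ has $L^2(Q)$ norm at most $CN'$. Therefore
$$\int\chi\,d\nu\le2N'\,\mathbb E_Q\big\|\mathbb E_Q[X\mid M']\big\|^2+CN'^2.\tag{4}$$

*The leading eigenvalues.* The covariance operator of $G_i$ has kernel $\sum_{j\ge k}c_j^2(v\cdot v')^j$. Let $\Theta$ be the sum of its $S$ largest eigenvalues.

The corresponding sum for the kernel $(v\cdot v')^j$ is the maximum of $\int|Av^{\otimes j}|^2d\nu$ over orthogonal projections $A$ of rank at most $S$. Lemma 1 bounds it by $C_j\Gamma_j(q,S)\le C_j'\Gamma$.

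Choose a constant $J$ with $\sqrt S\,q^J\le q^k$. For every $j>J$, Cauchy–Schwarz bounds the same sum by
$$\sqrt S\Big(\iint(v\cdot v')^{2J}d\nu\,d\nu\Big)^{1/2}=\sqrt S\,\|\nu^{(2J)}\|\le C\sqrt S\,q^J\le C\Gamma.$$
Sums of leading eigenvalues are subadditive, and $\sum c_j^2<\infty$. Thus $\Theta\le C\Gamma$.

*The remaining directions.* Let $\Pi$ project onto the leading $S$ eigenvectors. Then $\mathbb E_Q\|\Pi X\|^2=\Theta$. Let $X'$ be the normalized sum of
$$(I-\Pi)G_i\,\mathbf 1\{\|G_i\|^2\le d^k\}.$$
These summands are centered, by the symmetry of $y_i$. Their variance in any unit direction is at most $\Theta/S$. Since $\mathbb E_Q\|G_i\|^4\le C$, we have $\mathbb E_Q\|(I-\Pi)X-X'\|^2\le Cd^{-k}$.

For each exit state $m$, choose a unit vector $e_m$ parallel to $\mathbb E_Q[X'\mid M'=m]$. Bernstein's inequality and a union bound over $2^S$ states give
$$\mathbb E_Q\big\|\mathbb E_Q[X'\mid M']\big\|^2\le\mathbb E_Q\max_m\langle e_m,X'\rangle^2\le C\Big(\Theta+\frac{d^kS^2}b\Big).$$
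Insert these bounds into (4), and use $N'\le d^{-k}\le\Gamma$. ∎

**Proposition.** *Let $q$ be as in Lemma 2, and suppose $C_0KN\Gamma\le dq/4$. Then $(\hat v^{(j)}\cdot v^{(j)})^2\le Cq$ for all $j\le T$, with probability at least $1-CnTe^{-dq/4}$.*

*Proof.* Call a block *bad* if its actual target and entering state give $\chi>C_0N'\Gamma$.

Given $V$ and the past, the transition ratio of a block has $P$-expectation $1+\chi$. Consider consecutive blocks of total length at most $\tau$. Successive conditioning and Markov's inequality give
$$P\Big(\text{none is bad and }\prod\Lambda>e^{dq/2}\Big)\le e^{C_0KN\Gamma-dq/2}\le e^{-dq/4}.\tag{5}$$

Suppose the first bad block begins with sample $u$. Apply (5) to the blocks in $(r(u),u-1]$. On the event that their product is at most $e^{dq/2}$, apply (2). Under $P^0$, the entering state is independent of $v_u$ given $\mathcal F_u$. Lemma 2 therefore bounds the remaining probability by $e^{dq/2}e^{-dq}$.

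A given block is thus the first bad one with probability at most $2e^{-dq/4}$.

For the output at $u=jn$, apply the same argument to $(r(u),u]$. Replace Lemma 2 by the following consequence of Lemma 1, valid for every fixed unit vector $e$:
$$P\big((e\cdot v_u)^2>Cq\mid\mathcal F_u\big)\le e^{-dq}.$$
A union bound finishes the proof. ∎

If $S\le d^2q$, then $\Gamma\le(k+1)q^{k-1}$. For any $S$, we have $\min(1,S/d^l)\le\sqrt S\,q^l$, so $\Gamma\le(k+1)\sqrt S\,q^k$. Taking $q=q_0$ proves both parts of Theorem 2.

For Theorem 3 we may assume $\epsilon$ is small. Take $q=d^{\beta-1-\epsilon/2}$. Then $q\ge d^{-1/2}$, $S\le d^2q$, and $KNq^{k-1}=o(dq)$. The Proposition gives the lower bound. ∎

### A.3 Proof of Theorem 4

Now let $Q$ be the product of the marginal laws of $a$ and $y$. Then $L_v(a,y)=\psi(a\cdot v,y)$, where
$$\psi(z,y)=1+\sum_{j\ge k}\varphi_j(y)h_j(z)>0.$$
By Assumption C,
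$$B(y):=\sup_z\big(\psi+|\partial_z\psi|+|\partial_z^2\psi|\big)\le e^{C(1+|y|)}.$$
In particular, $B(y)\ge1$ has moments of all orders. Put
$$L_\mu=\int L_v\,d\mu,\qquad\omega(\mu)=\|\mu^{(k)}\|^2+\|\mu^{(k+1)}\|^2.$$

**Lemma 3.** *We have $\mathbb E_QL_\mu^2\le1+C\omega(\mu)$. If $\mathrm{KL}(R\|Q)=\kappa$ and $B_0\ge1$, then*
$$\mathbb E_R\big[(L_\mu-1)\mathbf 1\{B(y)\le B_0\}\big]\le B_0\Big(\sqrt{2\omega(\mu)\kappa}+\|\mu^{(2)}\|_{\rm op}\,\kappa\Big).$$

*Proof.* We have $\|\mu^{(j)}\|^2=\iint(v\cdot v')^jd\mu\,d\mu$. This is at most $\omega(\mu)$ for every $j\ge k$, because one of $k,k+1$ is even.

For fixed $y$ and standard Gaussian $a'$, Hermite expansion gives $\mathbb EL_\mu(a',y)=1$. It also gives
$$\operatorname{Var}L_\mu(a',y)\le\mathbb E|\nabla L_\mu(a',y)|^2=\sum_{j\ge k}j\varphi_j(y)^2\|\mu^{(j)}\|^2\le B(y)^2\omega(\mu).$$
This proves the first claim.

Apply (G4) conditionally on $y$. It couples $(a,y)\sim R$ to an $a'$ that is standard Gaussian given $y$, with $\mathbb E|a-a'|^2\le2\kappa$. The Hessian of $L_\mu(\cdot,y)$ has operator norm at most $B(y)\|\mu^{(2)}\|_{\rm op}$. Taylor expansion at $a'$ and Cauchy–Schwarz prove the second claim. ∎

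Enlarge the probability space by independent standard Gaussian vectors, collectively denoted $G$. For an event $E$ of positive probability, put
$$\tilde P=P(\cdot\mid E),\qquad\Delta=\log\frac1{P(E)}=\mathrm{KL}(\tilde P\|P).$$
Write $\tilde{\mathbb E}$ and $\tilde I$ for expectation and mutual information under $\tilde P$.

**Lemma 4.** *Let $F$ take at most $e^H$ values. For $u$ in a finite set of times, let $O_u$ be a function of $(V,G,Z_{<u},F)$, and let $\mu_u=\tilde P(v_u\in\cdot\mid O_u)$. Then*
$$\sum_u\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P(Z_u\mid O_u)\,\|\,Q\big)\le2(\Delta+H)+C\sum_u\tilde{\mathbb E}\,\omega(\mu_u).$$

*Proof.* The chain rule gives
$$\sum_u\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P(Z_u\mid V,G,Z_{<u},F)\,\|\,L_{v_u}Q\big)\le\Delta+H.$$
By joint convexity, the same bound holds for $\sum_u\tilde{\mathbb E}\,\mathrm{KL}(\tilde P(Z_u\mid O_u)\|L_{\mu_u}Q)$.

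For any law $R$, (G5) gives
$$\mathrm{KL}(R\|Q)=\mathrm{KL}(R\|L_\mu Q)+\mathbb E_R\log L_\mu\le2\,\mathrm{KL}(R\|L_\mu Q)+\log\mathbb E_QL_\mu^2.$$
Now apply Lemma 3. ∎

The next lemma avoids paying for information that the learner has overwritten.

**Lemma 5.** *Let $r<t$ and $\mu_u=\tilde P(v_u\in\cdot\mid M_{u-1},M_t)$. Then*
$$\tilde{\mathbb E}\log\Lambda_{r,t}\le\Delta+\sum_{u=r+1}^t\tilde{\mathbb E}\log L_{\mu_u}(Z_u).$$

*Proof.* Fix $u$ and put $O=(M_{u-1},M_t)$. Consider four conditional densities of $Z_u$ relative to $Q$:

- $\mathsf a$ is the density given $O$ when the samples come from $Q$;
- $\mathsf b$ is the density given $(V,O)$ under $P$;
- $\tilde{\mathsf a}$ is the density given $O$ under $\tilde P$;
- $\tilde{\mathsf b}$ is the density given $(V,O)$ under $\tilde P$.

Bayes' rule gives
$$\mathsf a=\frac{Q(M_t\mid M_u)}{Q(M_t\mid M_{u-1})},\qquad \mathsf b=L_{v_u}(Z_u)\frac{P(M_t\mid M_u,V)}{P(M_t\mid M_{u-1},V)}.$$
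Consequently $\Lambda_{u-1,t}/\Lambda_{u,t}=L_{v_u}(Z_u)\,\mathsf a/\mathsf b$.

Nonnegativity of relative entropy gives $\tilde{\mathbb E}\log\mathsf a\le\tilde{\mathbb E}\log\tilde{\mathsf a}$. The ratio $L_v(Z_u)/L_{\mu_u}(Z_u)$ has mean one over $v\sim\mu_u$. So (G5) gives
$$\tilde{\mathbb E}\log\frac{\tilde{\mathsf b}}{\tilde{\mathsf a}}=\tilde I(V;Z_u\mid O)\ge\tilde{\mathbb E}\log\frac{L_{v_u}(Z_u)}{L_{\mu_u}(Z_u)}.$$
With $\Delta_u=\tilde{\mathbb E}\log(\tilde{\mathsf b}/\mathsf b)$, we obtain
$$\tilde{\mathbb E}\log\frac{\Lambda_{u-1,t}}{\Lambda_{u,t}}\le\Delta_u+\tilde{\mathbb E}\log L_{\mu_u}(Z_u).$$

Under $P$, the law of $Z_u$ given $(V,Z_{<u},M_t)$ depends on $Z_{<u}$ only through $M_{u-1}$. Convexity therefore gives
$$\Delta_u\le\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P(Z_u\mid V,Z_{<u},M_t)\,\|\,P(Z_u\mid V,Z_{<u},M_t)\big).$$
The chain rule yields $\sum_u\Delta_u\le\Delta$. Summing over $u$ and using $\Lambda_{t,t}=1$ completes the proof. ∎

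We next show that the posteriors $\mu_u$ are spread out. Fix a time $t$ and a level $\ell\ge dq_0$. Call an interval $(r',t']$ *large* if $\Lambda_{r',t'}>e^\ell$. Let $\mathcal G_t$ be the event that both of the following hold:

- no interval of length at most $\tau$ ending before $t$ is large;
- the interval $(t-1,t]$ is not large.

A *view of strength $s$ for time $u\le t$* consists of at most three states, at deterministic times no later than $\min(t,u+\tau)$, together with finitely many observations
$$Y_i=\sqrt{s_i}\,v_{u_i}+g_i,\qquad\sum_is_i\le s.$$
The times $u_i$ are deterministic and arbitrary. The $g_i$ are distinct members of $G$.

Say that $\mathcal U(q,s,D)$ holds if
$$P\big(\mathcal G_t,\ |\langle T(O),v_u^{\otimes j}\rangle|>q^{j/2}\big)\le e^{-D}$$
for every $u\le t$, every such view $O$, every $1\le j\le k+1$, and every measurable $T$ with $\|T\|\le1$.

Suppose this holds, $q\le1$, $E\subset\mathcal G_t$ and $P(E)\ge e^{-D/2}$. Let $\mu=\tilde P(v_u\in\cdot\mid O)$. Choosing $T=\mu^{(j)}/\|\mu^{(j)}\|$ shows that
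$$\tilde{\mathbb E}\|\mu^{(j)}\|^2\le2q^j+2e^{-D/2},\qquad \tilde{\mathbb E}\,\omega(\mu)\le4q^k+4e^{-D/2}.\tag{6}$$

**Lemma 6.** *There is a constant $C_1$ such that $\mathcal U(C_1q,dq,dq)$ holds for $q=\ell/d$. For views whose states all have times at most $r(u)$, the same bound holds for every $q\ge q_0$.*

*Proof.* Condition on $\mathcal F_u$, which fixes all states through time $r(u)$. To the remaining state times add $u$. If $t$ is now among them, also add $t-1$.

Starting from $r(u)$, these times define at most five intervals. Each has length at most $\tau$, and none is large on $\mathcal G_t$. The density in (2) is therefore at most $e^{5\ell}$ on that event.

Extend $P^0$ by making the $Y_i$ independent standard Gaussians. Their likelihood ratio has second moment at most $e^{dq}$. Under $P^0$, the whole view is independent of $v_u$. Lemma 1 with $p=13dq$ bounds the $P^0$-probability of exceeding $(C_1q)^{j/2}$ by $e^{-13dq}$.

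Cauchy–Schwarz now bounds the $P$-probability by $e^{5\ell+dq/2-13dq/2}=e^{-dq}$. For the second claim, no change of measure on states is needed, and the factor $e^{5\ell}$ is absent. ∎

**Lemma 7.** *There is a constant $C_2\ge C_1$ with the following property. Suppose $\mathcal U(q,s,D)$ holds, where $q\le1$, $s\le d$, $D\ge1$ and $\tau e^{-D/2}\le1$. Put $J=D+\tau q^k$.*

*(a) If $q'\ge q_0$, $2dq'\le s$ and $dq'^2\ge J$, then $\mathcal U(C_2q',dq',D/2)$ holds.*

*(b) Suppose $u\le t\le u+\tau$, and let $T$ be a unit vector determined by $(M_{u-1},M_t)$. Then*
$$P\big(\mathcal G_t,\ (T\cdot v_u)^2>C_2(\rho+J/s)\big)\le e^{-D/2}.$$

*Proof.* Suppose one of the asserted bounds fails. Let $E\subset\mathcal G_t$ be the event concerned, so that $P(E)>e^{-D/2}$. Let $O$ be its view, and put $r=r(u)$. In case (b), use $O=(M_r,M_{u-1},M_t)$.

Introduce $Y=\sqrt{s'}v_u+g$ with a fresh Gaussian $g$. Take $s'=dq'$ in case (a) and $s'=s$ in case (b). Under $\tilde P$, the vector $g$ remains standard and independent of $(V,O)$.

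Let $O^i$ be obtained from $O$ by replacing each state time with its minimum with $i$. For $i$ between $r+1$ and the largest state time, $O^i$ is a function of $(O^{i-1},Z_i)$. There are at most $2\tau$ such $i$. Moreover, $(O^{i-1},Y)$ is a view of strength $s$ for time $i$.

Data processing, Lemma 4 with constant $F$, and (6) give
$$\begin{aligned}\tilde I(Y;O)-\tilde I(Y;O^r)&\le\sum_i\tilde I(Y;Z_i\mid O^{i-1})\\&\le\sum_i\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P(Z_i\mid O^{i-1},Y)\,\|\,Q\big)\le CJ.\end{aligned}\tag{7}$$

*Case (a).* Let $\gamma=N(0,I_d)$. The density of $\tilde P(Y\mid O^r)$ relative to $\gamma$ has logarithmic gradient $\sqrt{s'}\,\tilde{\mathbb E}[v_u\mid O^r,Y]$. Apply (G3), and then the second part of Lemma 6 at level $2q'$, as in (6). Since $dq'\ge D$, this gives
$$\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P(Y\mid O^r)\,\|\,\gamma\big)\le\frac{s'}2\,\tilde{\mathbb E}\big|\tilde{\mathbb E}[v_u\mid O^r,Y]\big|^2\le Cs'q'.$$
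Adding (7), and using $J\le s'q'$, gives $\tilde{\mathbb E}\,\mathrm{KL}(\tilde P(Y\mid O)\|\gamma)\le Cs'q'$.

Let $\Phi=\langle T(O),H_j(Y)\rangle$. By (G2) and (G5),
$$\tilde{\mathbb E}|\Phi|^{2/j}\le Cs'q'.$$
On the other hand, $\mathbb E_g\Phi=s'^{j/2}\langle T(O),v_u^{\otimes j}\rangle$. The norm comparison in (G2) and the definition of $E$ give
$$\tilde{\mathbb E}|\Phi|^{2/j}\ge c\,C_2s'q'.$$
Neither $c$ nor $C$ depends on $C_2$. A sufficiently large $C_2$ gives a contradiction.

*Case (b).* Here $O^r$ consists only of $M_r$. By (7) and $\Delta\le D/2$,
$$\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P(Y\mid O)\,\|\,P(Y\mid M_r)\big)\le CJ.$$
Under $P(\cdot\mid M_r)$, (1) gives $\|e\cdot Y\|_{L^p}\le C(\sqrt{s\rho}+\sqrt p)$ for every fixed unit vector $e$. Thus $(|e\cdot Y|-C'\sqrt{s\rho})_+$ is sub-Gaussian with a constant parameter.

By (G5), $\tilde{\mathbb E}(T\cdot Y)^2\le C(s\rho+J)$. But the definition of $E$ gives $\tilde{\mathbb E}(T\cdot Y)^2\ge C_2(s\rho+J)$. This is again impossible for large $C_2$. ∎

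*Proof of Theorem 4.* Put $q_c=(d/\tau)^{1/(k-2)}\le1$ and $x=q_c/q_0$. With $\epsilon'=\epsilon/(2k)$, the hypotheses imply
$$x\ge d^{\epsilon'}W\quad\text{if pre-trained},\qquad x\ge d^{\epsilon'}W^{k/(2k-2)}\quad\text{from scratch}.\tag{8}$$
Choose $\delta>0$ sufficiently small in terms of $\epsilon$ and $k$, and put $\ell=d^{1-3\delta}q_c$. Constants in $O(\delta)$ depend only on $k$.

*Step 1: the posteriors are spread out.* Lemma 6 gives $\mathcal U(C_2q,dq,d^\delta)$ at $q=\ell/d$.

Suppose $q\le\ell/d$, $d^{-\delta}q\le q'\le q/2$ and $q'\ge d^\delta q_0$. Then $dq'^2\ge d^{2\delta}$, and
$$\tau(C_2q)^k=C_2^k\,dq^2(q/q_c)^{k-2}\le\tfrac12dq'^2.$$
Lemma 7(a) therefore takes us from $q$ to $q'$. After $O(1/\delta)$ applications, we obtain
$$\mathcal U(C_2q,dq,2D)\quad\text{for all }q\in[d^\delta q_0,\ \ell/(2d)],\qquad D=cd^\delta.\tag{9}$$

Let $q_*=\max(\rho,\tau^{-1/k})$. By (8), we have $\tau\le d^{k/2}$ and $\tau q_c^k=dq_c^2\ge d^{2\epsilon'}$. Hence $d^\delta q_*$ lies in the range of (9).

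Apply Lemma 7(b) there, and use $\tau\rho^{k-2}\le d$. It bounds $(T\cdot v_u)^2$ on $\mathcal G_t$, except with probability $e^{-D}$, by
$$A=d^{O(\delta)}\Big(\rho+\frac{\tau^{1/k}}d\Big).\tag{10}$$

*Step 2: a first large interval is unlikely.* Fix $r$ with $0<t-r\le\tau$. Suppose that
$$E=\mathcal G_t\cap\{\Lambda_{r,t}>e^\ell\}$$
has probability greater than $e^{-D/2}$. Take $\mu_u$ as in Lemma 5.

By (6) and (9), $\tilde{\mathbb E}\,\omega(\mu_u)\le d^{O(\delta)}q_0^k$. Apply (10) to a leading eigenvector of $\mu_u^{(2)}$, and then use Markov's inequality. This gives $\|\mu_u^{(2)}\|_{\rm op}\le2A$, except with $\tilde P$-probability $e^{-D/2}/A$.

Since $\tau q_0^k\le d\le S$, Lemma 4 with $F=M_t$ gives
$$\sum_{u=r+1}^t\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P(Z_u\mid M_{u-1},M_t)\,\|\,Q\big)\le d^{O(\delta)}S.$$

We bound the sum in Lemma 5 in three parts.

- *Labels with $B(y_u)>d^\delta$.* Use $L_{\mu_u}\le B(y_u)$. The labels are independent under $P$, so (G5) bounds their total contribution by $\Delta+\tau\,\mathbb E[B\mathbf 1\{B>d^\delta\}]\le\Delta+1$.
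- *Other labels, when $\|\mu_u^{(2)}\|_{\rm op}>2A$.* These contribute at most $\tau(\log d)e^{-D/2}/A\le1$.
- *All remaining terms.* Use $\log L\le L-1$, Lemma 3 and Cauchy–Schwarz.

We obtain
$$\ell<\tilde{\mathbb E}\log\Lambda_{r,t}\le d^{O(\delta)}\Big(1+\sqrt{\tau Sq_0^k}+S\rho+\frac{S\tau^{1/k}}d\Big).$$
After division by $dq_c$, the four terms in parentheses are at most
$$d^{-1/2},\qquad\sqrt{Wx^{-k}},\qquad\frac Wx\mathbf 1\{\rho>0\},\qquad Wx^{-(2k-2)/k}.$$
By (8), each is at most $d^{-\epsilon'}$. This contradicts $\ell=d^{1-3\delta}q_c$ for small $\delta$. Hence $P(E)\le e^{-D/2}$.

*Step 3: conclusion.* Markov's inequality gives
$$P(\Lambda_{t-1,t}>e^\ell)\le e^{-\ell}\,\mathbb E_QL_v^2\le Ce^{-\ell}.$$
Thus the earliest large interval of length at most $\tau$ ends at $t$ with probability at most $Ce^{-\ell}+\tau e^{-D/2}$.

If there is no such interval through time $jn$, then $\mathcal G_{jn}$ holds. On that event, (9) gives $(\hat v^{(j)}\cdot v^{(j)})^2\le C_2d^\delta q_0$, except with probability $e^{-2D}$. A union bound over $t\le n\exp(d^{\delta/2})$ proves the theorem. ∎

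### A.4 Proof of Theorem 1 and the Upper Bound in Theorem 3

We use power iteration with partial traces [4, 7, 8].

Under Assumption C, take $\mathcal T(y)=\operatorname{sign}\mathbb E[h_k(z)\mid y]$. Under Assumption H, take $\mathcal T(y)=\sin(y/\sigma)$, whose conditional mean given $z$ is $e^{-1/2}\sin(f(z)/\sigma)$. In both cases, for a task with target $v$,
$$\mathbb E[\mathcal T(y)H_k(a)]=\theta v^{\otimes k},\qquad|\theta|\ge c/\sigma.$$

Split the task into a sufficiently large constant number of batches of size $b$. A *step of type $r$* replaces the current unit vector $X$ by $U/|U|$, where
$$U=\frac1b\sum_i\mathcal T(y_i)\,H_k(a_i)\big[I^{\otimes r}\otimes X^{\otimes(k-1-2r)}\otimes\cdot\,\big].$$
With $m=X\cdot v$, its mean is $\theta m^{k-1-2r}v$.

For a fixed unit vector $e$, (G2) and the Marcinkiewicz–Zygmund inequality give
$$\|(U-\mathbb EU)\cdot e\|_{L^p}\le Cp^{(k+1)/2}d^{r/2}/\sqrt b.$$
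Use an orthonormal basis containing $v$. With probability at least $1-\exp(-d^c)$, every coordinate of the error is at most $d^{r/2+\epsilon/8}/\sqrt b$. Put
$$\varkappa=|\theta|\sqrt b\,|m|^{k-1-2r}d^{-(r+1)/2-\epsilon/8}.$$
If $\varkappa\ge2d^{-1/2}$, the new correlation satisfies $|m'|/\sqrt{1-m'^2}\ge\varkappa/2$. In particular, $|m'|\ge\min(0.99,\varkappa/20)$.

*Warm start.* Suppose $m^2\ge q/4$, where $q\ge d^{-1/2}$ and $N\ge d^{1+\epsilon}q^{-(k-2)}$. A step of type zero has $\varkappa\ge20d^{\epsilon/4}|m|$. Thus $O(1/\epsilon)$ steps solve the task, and further steps keep it solved.

For $\eta\ge d^{-1/4}$, start at $X=v^{(0)}$. After a solved task, the correlation with the next target has absolute value at least $0.99\eta-d^{-1/3}\ge\eta/2$, except with probability $\exp(-cd^{1/3})$. Induction and a union bound prove the tracking claim.

*Cold start.* Suppose $N\ge d^{k/2+\epsilon}$. For odd $k$, one step of type $(k-1)/2$ gives $|m|\ge d^{-1/4}$, and the warm-start argument applies.

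For even $k$, a uniform start has $|m|\ge d^{-1/2-\epsilon/8}$ with probability $1-o(1)$. Steps of type $(k-2)/2$ have $\varkappa\ge20d^{\epsilon/4}|m|$, so $O(1/\epsilon)$ of them solve the task.

These procedures store only $X$ and a running sum. Except with probability $e^{-d}$ per task, all entries are polynomially bounded. Rounding to a sufficiently small inverse power of $d$ preserves the estimates and uses $O(d\log d)$ bits. This proves Theorem 1.

*Restarts.* For Theorem 3, assume $\epsilon$ is small and choose a fresh uniform $X$ at the beginning of each task. Given the past, the event $m^2\ge d^{\beta-1+\epsilon/2}$ has probability at least $\exp(-Cd^{\beta+\epsilon/2})$. On that event, the warm-start argument, with $\epsilon/3$ in place of $\epsilon$, solves the task with probability at least $1/2$. Among $\exp(d^{\beta+\epsilon})$ tasks, one is therefore solved with probability $1-o(1)$. ∎

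## B Standard Inequalities

Let $g\sim\gamma=N(0,I_d)$. The Hermite tensor is $H_j(x)=\mathbb E(x+\mathrm ig)^{\otimes j}$. It satisfies
$$\mathbb EH_j(x+g)=x^{\otimes j},\qquad\mathbb E\langle T,H_j(g)\rangle^2\le j!\,\|T\|^2.$$
All constants below are independent of $d$.

**(G1) Gaussian Sobolev inequality.** For locally Lipschitz $F$ and $p\ge2$,
$$\|F(g)\|_{L^p}\le\|F(g)\|_{L^2}+C\sqrt p\,\big\||\nabla F(g)|\big\|_{L^p}.$$

**(G2) Hypercontractivity.** Let $\Phi$ be a polynomial of degree at most $j$ in $g$. Then $\|\Phi\|_{L^p}\le p^{j/2}\|\Phi\|_{L^2}$ for $p\ge2$, and $\|\Phi\|_{L^2}\le C_j\|\Phi\|_{L^{2/j}}$. If $\|\Phi\|_{L^2}\le1$, then $\mathbb E\exp(c_j|\Phi|^{2/j})\le2$.

**(G3) Gross's logarithmic Sobolev inequality.**
$$\mathrm{KL}(R\|\gamma)\le\tfrac12\,\mathbb E_R\big|\nabla\log(dR/d\gamma)\big|^2.$$

**(G4) Talagrand's transport inequality.** There is a coupling of $a\sim R$ and $a'\sim\gamma$ with $\mathbb E|a-a'|^2\le2\,\mathrm{KL}(R\|\gamma)$.

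**(G5) Donsker–Varadhan inequality.** For probability measures $R,R'$ and measurable $F$,
$$\mathbb E_RF\le\mathrm{KL}(R\|R')+\log\mathbb E_{R'}e^F.$$
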